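# The Critical Dimension of an Additive Model with Cross-Terms and a Known Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Ponomareva (2009) reports the rate $n^{2/5}$ for the components of an additive model with cross-terms and a known link, for any fixed number $d$ of covariates. I determine how fast $d$ can grow before this rate is lost. I assume sub-exponential responses, a bounded index, components in a fixed $C^2$ ball, a non-affine $C^3$ link with positive derivative, and a known covariate density bounded above and away from zero uniformly in $d$. No sparsity is assumed. A main effect can then be estimated at an interior point at the rate $n^{2/5}$, uniformly over the model, if and only if $d=O(n^{4/5})$. For $d\ge n$ its minimax error has order $\min\{1,(\log d/n)^{2/5}\}$. The lower bound already holds in a logit model with independent uniform covariates. I also find the order of the minimax integrated risk for all $n$ and $d$, without assuming that the density is known.

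## 1 Introduction

The appeal of additive structure is that each component can be estimated at a one-dimensional rate. Horowitz and Mammen (2004) establish this in the presence of a known link. Ponomareva (2009) adds multiplicative cross-terms and emphasizes that the rate $n^{2/5}$ is the same for every $d$. Both papers hold $d$ fixed, so they leave open how many covariates a sample of size $n$ can accommodate.

I answer this question for the full model of Ponomareva (2009), which has a cross-term for every pair of covariates. I assume a bounded index, sub-exponential responses, a smooth increasing link and a known covariate density, with all regularity constants independent of $d$. For a non-affine link, main effects keep the pointwise rate $n^{2/5}$ exactly when $d=O(n^{4/5})$. The positive half of this statement also covers the multiplicative factors, up to scale. The threshold requires both the cross-terms and the curvature of the link. With an affine link the rate holds for all $d$, and without cross-terms it holds whenever $\log d=O(n^{1/5})$.

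The example behind the threshold is simple. Let a bump in one covariate, of width $h$ and height $h^2$, interact with $M\approx h^{-2}$ other covariates. The index stays bounded and acquires a local variance of order $h^2$. A curved link converts this variance into what looks like a main effect of height $h^2$. The $M$ partners become hard to detect when $d$ exceeds $M^2$, and $M^2\approx n^{4/5}$ at $h=n^{-1/5}$. Most of the work goes into showing that nothing goes wrong earlier.

Section 2 describes the model, earlier work and the estimator. Section 3 states the results, section 4 gives the tuning parameters, and section 5 discusses what remains open. The Appendix contains the proofs.

## 2 The Model

Let $X\in[-1,1]^d$ with $d\ge2$, and let

$$E[Y|X]=F(g(X)),\qquad g(x)=\mu+\sum_{k=1}^d m_k(x^k)+\sum_{k<l}a_k(x^k)b_l(x^l),\tag{1}$$

where $F$ is known. This is model (1) of Ponomareva (2009), with $a_k=h_{1k}$ and $b_l=h_{2l}$. Her theorems treat the special case of one cross-term. In (1), the factor $a_k$ is shared by all partners $l>k$, a feature that I use throughout.

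Work on additive models with growing $d$ mostly concerns integrated risk under the identity link. Raskutti, Wainwright and Yu (2012) treat sparse models and observe that a bound on the whole regression function can improve the rate. Yuan and Zhou (2016) treat approximate sparsity. Bhattacharya, Fan and Mukherjee (2023) allow interactions, assuming either slowly growing $d$ or sparsity. Ferrere, Gamboa and Loubes (2026) study non-sparse additive models with $d=o(n)$. For a single component, Gregory, Mammen and Wahl (2021) obtain one-dimensional behavior under sparsity, with no link and no cross-terms. I know of no earlier determination of the critical dimension for a component of (1).

The idea that boundedness can replace sparsity appears on the Boolean cube in Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023). For a general bounded quadratic polynomial, the relevant inequality controls the $\ell_{4/3}$ norm of the coefficients. Lemma 3 below shows that the shared factors in (1) give control of the $\ell_1$ norm.

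My pointwise lower bound combines the effect of neglected heterogeneity (Yatchew and Griliches, 1985) with the sparse mixtures used by Baraud (2002) and Collier, Comminges and Tsybakov (2017). The upper bound draws on minimum distance estimation (Yatracos, 1985), pivoting as in cross approximation (Bebendorf, 2000), and second-order bias correction (Robins, Li, Tchetgen and van der Vaart, 2008).

### 2.1 Two-Step Estimator

All integrals are taken with respect to uniform probability measures, and $\|\cdot\|$ is the corresponding $L^2$ norm. Let $f$ be the density of $X$ with respect to the uniform probability measure.

**Identification.** Every $m_k$, $a_k$ and $b_k$ integrates to zero. The terms of (1) are then orthogonal and identified. Fix a coordinate $j$ and a point $x_0\in(-1,1)$, and write $x=(t,z)$ with $t=x^j$. The target $\theta$ is one of

$$m_j(x_0),\qquad a_j(x_0)\int b_l\varphi\quad(l>j),\qquad b_j(x_0)\int a_l\varphi\quad(l<j).\tag{2}$$

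In the last two cases $\varphi$ is a given function of $x^l$ with $\int\varphi=0$ and $|\varphi|\le1$, which fixes the scale of the factor. In the first case put $\varphi=1$.

**Step 1: Fit on Nested Windows.** Put $\ell=1-|x_0|$. For $0<w\le1$ define

$$W_w=[x_0-\ell w,\,x_0+\ell w],\qquad K_w(t)=\frac{1\{t\in W_w\}}{\ell w},\qquad\langle\psi_1,\psi_2\rangle_w=\int K_w\psi_1\psi_2,$$

and let $\|\cdot\|_w$ be the associated norm. Choose $0<h\le w_*\le1$ and set $\mathcal W=\{w_*,2w_*,4w_*,\dots\}\cap(0,1]$. The first-step estimator $\tilde g$ is an admissible index that satisfies

$$\Big|\frac1n\sum_{i=1}^n\frac{K_w(X_i^j)\psi(X_i)Y_i}{f(X_i)}-\langle\psi,F(\tilde g)\rangle_w\Big|\le C_0\,(h\|\psi\|_w+h^2)\tag{3}$$

for all $w\in\mathcal W$ and $\psi\in\Psi_w$. It must also satisfy the same inequality with $K_w$ replaced by $1$, for all $\psi\in\Psi$. The finite sets $\Psi_w,\Psi$ and the constant $C_0$ are specified in the Appendix. I take the first qualifying member of a fixed sequence that is uniformly dense in the admissible indices, and set $\tilde g=0$ if there is none.

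**Step 2: Newton Step.** On a fresh sample compute

$$\hat\theta=\int\omega\tilde g+\frac1n\sum_{i=1}^n\omega(X_i)R_i,\qquad\omega=(K_h-1)\varphi,\qquad R_i=\frac{Y_i-F(\tilde g(X_i))}{F'(\tilde g(X_i))f(X_i)}.\tag{4}$$

To reach the critical dimension I subtract from $\hat\theta$ an estimate $\hat Q$ of its quadratic bias, constructed in Lemma 7. I describe the procedure with three independent samples of size $n$. Splitting one sample into three changes only the constants.

## 3 Results

The constants in the following assumptions do not depend on $n$ or $d$.

**Assumption 1.** *The index belongs to the class $\mathcal G$ of functions of the form (1) with $\|g\|_\infty\le B$ and all $m_k,a_k,b_k$ in*
$$\mathcal H=\Big\{u\in C^2[-1,1]:\ \int u=0,\ \ \|u\|_\infty,\|u'\|_\infty,\|u''\|_\infty\le L\Big\}.$$

**Assumption 2.** *$F\in C^3[-B,B]$ and $F'>0$ on $[-B,B]$.*

Ponomareva (2009) requires $F'$ to be bounded away from zero on the range of $g$. For the logit and probit links, that requirement is a bound on $\|g\|_\infty$. All $d(d-1)/2$ cross-terms may be nonzero.

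**Assumption 3.** *The observations are i.i.d. and satisfy (1). Moreover $E[e^{|Y|/\sigma}|X]\le2$, where $\sigma\log2>\max_{[-B,B]}|F|$.*

**Assumption 4.** *$C_f^{-1}\le f\le C_f$ for some $C_f\ge1$.*

Assumption 3 leaves the conditional distribution of $Y$ otherwise unknown. Assumption 4 is restrictive when $d$ is large. All lower bounds are proved with $f=1$ and with $Y$ confined to any two fixed values $y_0<F(-B)$ and $y_1>F(B)$. The values $\pm\sigma\log2$ satisfy Assumption 3, and the values $0,1$ give the logit and probit models.

Below, $c$ and $C$ denote positive constants that depend only on $B,L,F,\sigma,C_f,x_0$ and, in lower bounds, on $y_0,y_1$. The symbol $\asymp$ means equality up to such constants. Suprema are over all distributions satisfying Assumptions 1 through 4.

**Theorem 1 (Integrated risk).** *Under Assumptions 1 through 4, for all $n\ge1$ and $d\ge2$, whether or not $f$ is known,*

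$$\inf_{\hat g}\sup E\|\hat g-g\|^2\asymp\min\Big\{1,\ \ d^{6/5}n^{-4/5},\ \ \Big(\frac dn\Big)^{2/3},\ \ n^{-2/5}+\Big(\frac{\log d}n\Big)^{1/2}\Big\}.$$

The regime changes at $d\asymp n^{1/4}$, at $d\asymp n^{2/5}$ and at $\log d\asymp n^{1/5}$. Between the last two, the squared error stays at $n^{-2/5}$. This is just small enough for a Newton step, provided that it can also be achieved locally near $x^j=x_0$.

Let $r(n,d)=\inf\sup\{E(\hat\theta-\theta)^2\}^{1/2}$, where the infimum is over all estimators, which may use $f$.

**Theorem 2 (Pointwise risk).** *Let Assumptions 1 through 4 hold and put $\nu=d/n^{4/5}$.*

*(a) For each target in (2),*
$$r(n,d)\le Cn^{-2/5}\min\{(1+\nu)^{1/2},\ (\log d)^{2/5}\}.$$

*(b) If $F$ is not affine on $[-B,B]$ and $\theta=m_j(x_0)$, then*
$$r(n,d)\ge c\min\{1,\ n^{-2/5}[\log(e+\nu)]^{2/5}\}.$$
*In this case $r(n,d_n)=O(n^{-2/5})$ if and only if $d_n=O(n^{4/5})$, and $r(n,d)\asymp\min\{1,(\log d/n)^{2/5}\}$ for $d\ge n$.*

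*(c) If $F$ is affine, then $r(n,d)\le Cn^{-2/5}$ for every $d$. If instead the model is restricted to have no cross-terms, the minimax error for $m_j(x_0)$ is at most $C\{n^{-2/5}+(\log d/n)^{1/2}\}$.*

The lower bound in (b) applies all the more when $f$ is unknown. It does not conflict with asymptotics for fixed $d$, but it limits how far any estimator can extend them.

## 4 Bandwidth selection

The first step requires

$$nh^5\ge1,\qquad nw_*h^4\ge\log(ed).\tag{5}$$

The second condition ensures that the smallest window contains enough observations to select the relevant covariates. Without cross-terms it can be replaced by $nh^4\ge\log(ed)$. I use three choices.

- **(A)** For general $d$, take $h=w_*=(\log(ed)/n)^{1/5}$.
- **(B)** For $d\le n$, take $h=n^{-1/5}$ and $w_*=2^Sh$, where $S$ is the least nonnegative integer with $2^S\ge\log(en)$. The quadratic correction covers the scales between $h$ and $w_*$.
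- **(C)** Without cross-terms, take $h=w_*$ with $h^2=n^{-2/5}+(\log(ed)/n)^{1/2}$.

If a choice gives $w_*>1$, the corresponding risk bound is trivial because $\theta$ is bounded.

## 5 Conclusion

Under Assumptions 1 through 4, with a known covariate density and a non-affine link, main effects in (1) keep the rate $n^{2/5}$ up to dimension of order $n^{4/5}$ and no further. They remain uniformly consistently estimable exactly when $\log d=o(n)$.

Several questions remain open. The pointwise upper bounds use $f$, and the estimators are not computationally efficient. The pointwise lower bound concerns main effects, and it does not cover a model restricted to Gaussian errors of known variance. When $\nu\to\infty$ more slowly than every power of $n$, Theorem 2 shows that the rate $n^{2/5}$ is lost but does not give the exact order of the loss.

## 6 Appendix

I use the following result of Kolmogorov and Tikhomirov (1959). A set of functions on $[-1,1]$ that are bounded, together with their second derivatives, by a constant has a uniform $\varepsilon$-net of log-cardinality at most $C\varepsilon^{-1/2}$ for $0<\varepsilon\le1$. I take the net inside the set and add the zero function. The nearest net point $u^\circ$ then satisfies

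$$\|u-u^\circ\|_\infty\le\min\{\varepsilon,\|u\|_\infty\}.\tag{6}$$

Fano's inequality and Le Cam's testing bound are used in their standard forms (Tsybakov, 2009, Chapter 2). Fix a smooth function $\phi$ supported in $(-1,1)$ with $\int\phi=0$ and $\phi(0)=\|\phi\|_\infty=1$.

### Proof of Theorem 1

The proof uses two lemmas. Write $\alpha_k=\|a_k\|_\infty$ and $\beta_l=\|b_l\|_\infty$.

**Lemma 3.** *Every $g\in\mathcal G$ satisfies $\sum_k\|m_k\|_\infty\le16B$ and $\sum_{k<l}\alpha_k\beta_l\le320B$.*

**Proof:** Fix $x$ and put

$$p_1(\tau)=\sum_k\tau_km_k(x^k),\qquad p_2(\tau)=\sum_{k<l}\tau_k\tau_la_k(x^k)b_l(x^l),\qquad p=\mu+p_1+p_2.$$

For $\tau\in[0,1]^d$, $p(\tau)$ is the mean of $g$ when each $x^k$ is independently kept with probability $\tau_k$ and otherwise redrawn uniformly. Hence $|p|\le B$ on $[0,1]^d$. The identities

$$p_1(\tau)=4p(\tau/2)-p(\tau)-3p(0),\qquad p_2(\tau)=2p(\tau)-4p(\tau/2)+2p(0)$$

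give $|p_1|,|p_2|\le8B$ there. For $\tau\in[-1,1]^d$ with positive and negative parts $\tau^\pm$, we have $p_1(\tau)=p_1(\tau^+)-p_1(\tau^-)$ and $p_2(\tau)=2p_2(\tau^+)+2p_2(\tau^-)-p_2(\tau^++\tau^-)$. Thus $|p_1|\le16B$ and $|p_2|\le40B$ on $[-1,1]^d$. Maximizing $p_1$ over $x$ and $\tau$ proves the first claim.

Let $s_k=\alpha_1+\dots+\alpha_k$, and assume $s_d>0$. Put $k_0=0$, let $k_1$ be the first index with $s_k>0$, and let $k_{i+1}$ be the first index with $s_k\ge2s_{k_i}$. When no such index exists, put $k_{i+1}=d$ and stop. Let $I_i=(k_{i-1},k_i]$, and write $\alpha(I)$ and $\beta(I)$ for sums over $I$. For $l\in I_1$ we have $s_{l-1}=0$, and for $l\in I_{i+1}$ we have $s_{l-1}<2s_{k_i}\le4\alpha(I_i)$. Therefore

$$\sum_{k<l}\alpha_k\beta_l\le4\sum_i\alpha(I_i)\beta(I_{i+1}).$$

Restrict $i$ to one parity, so that the sets $I_i\cup I_{i+1}$ are disjoint. Let $\xi_0$ and the $\xi_i$ be independent random signs. For $k\in I_i$, choose $x^k$ to maximize $|a_k|$ and put $\tau_k=\xi_i\operatorname{sgn}a_k(x^k)$. For $l\in I_{i+1}$, choose $x^l$ to maximize $|b_l|$ and put $\tau_l=\xi_0\xi_i\operatorname{sgn}b_l(x^l)$. Set all other coordinates of $\tau$ to zero. Then

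$$\sum_i\alpha(I_i)\beta(I_{i+1})=E[\xi_0p_2(\tau)]\le40B.$$

Adding the two parities proves the second claim. □

Put $\iota_k=\|m_k\|_\infty+\alpha_k\sum_{l>k}\beta_l+\beta_k\sum_{i<k}\alpha_i$. Changing $x^k$ changes $g$ by at most $2\iota_k$, and Lemma 3 gives

$$\sum_k\iota_k\le C.\tag{7}$$

**Lemma 4.** *For $0<\varepsilon\le1$, $\mathcal G$ has a $C\sqrt\varepsilon$-net $\mathcal N_\varepsilon\subset\mathcal G$ in $\|\cdot\|$ with*
$$\log|\mathcal N_\varepsilon|\le C\min\{d^{3/2}\varepsilon^{-1/4},\ \ d\varepsilon^{-1/2},\ \ \varepsilon^{-3/2}+\varepsilon^{-1}\log(ed)\}.$$

**Proof:** Approximate $\mu$ and every univariate function to precision $\eta\le1$, as in (6). The log-cardinality is at most $Cd\eta^{-1/2}$. Each product satisfies $\|a_kb_l-a_k^\circ b_l^\circ\|_\infty\le3\min\{L\eta,\alpha_k\beta_l\}$. By orthogonality and Lemma 3, the total squared error is at most $C\min\{d^2\eta^2,\eta\}$. The choices $\eta=\sqrt\varepsilon/d$ and $\eta=\varepsilon$ give the first two bounds.

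For the third, set $m_k=a_k=b_k=0$ whenever $\iota_k\le\varepsilon$. Each deleted term has supremum norm at most $\varepsilon$, and these norms sum to at most $C$. The squared error is thus at most $C\varepsilon$. By (7), at most $C/\varepsilon$ coordinates remain, and they can be chosen in at most $(d+1)^{C/\varepsilon}$ ways. Approximate their functions with $\eta=\varepsilon$.

Moving the net points into $\mathcal G$ at most doubles the radius. □

*Upper bound.* Let $\hat g$ minimize $\sum_i(Y_i-F(q(X_i)))^2$ over $q\in\mathcal N_\varepsilon$. Put $U=Y-F(g(X))$, $\Delta_q=F(q)-F(g)$ and $Z_q=\Delta_q^2-2U\Delta_q$, so that $\hat g$ minimizes $\sum_iZ_{q,i}$. For a small constant $\tau>0$, Assumption 3 gives $E[e^{2\tau U\Delta_q}|X]\le e^{C\tau^2\Delta_q^2}$. Since $\Delta_q$ is bounded,

$$Ee^{-\tau Z_q}\le Ee^{-\tau\Delta_q^2/2}\le e^{-c\|q-g\|^2}.$$

Summing over $q$ gives $E\exp\{cn\|\hat g-g\|^2-\tau\sum_iZ_{\hat g,i}\}\le|\mathcal N_\varepsilon|$. Jensen's inequality and the minimizing property of $\hat g$ yield

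$$E\|\hat g-g\|^2\le C(\varepsilon+n^{-1}\log|\mathcal N_\varepsilon|).$$

Take $\varepsilon$ equal to the rate in the theorem. If $\varepsilon<1$, Lemma 4 gives $\log|\mathcal N_\varepsilon|\le Cn\varepsilon$. If $\varepsilon=1$, the bound is trivial.

*Lower bound.* With $f=1$ and two-valued $Y$, the Kullback–Leibler divergence between the samples generated by $g$ and by $0$ is at most $Cn\|g\|^2$. Suppose that a set $\mathcal N$ of at least three functions satisfies

$$c\,\mathcal N\subset\mathcal G,\qquad\|g\|^2\le C\varepsilon,\qquad\|g-q\|^2\ge c\varepsilon\ \ (g\ne q\in\mathcal N),\qquad\log|\mathcal N|\ge cn\varepsilon.$$

After multiplying $\mathcal N$ by a small constant, Fano's inequality bounds the risk below by $c\varepsilon$. I construct two such sets with the Gilbert–Varshamov bound: for $N\ge16$ and an alphabet of size $k\ge2$, there are at least $\max\{3,k^{cN}\}$ words of length $N$ at pairwise Hamming distance at least $N/8$.

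First let $\varepsilon=\min\{d^{6/5}n^{-4/5},(d/n)^{2/3},n^{-2/5}\}$ and $d'=\lfloor d/2\rfloor$. Put

$$M_1=\min\{d',\lfloor1/\varepsilon\rfloor\},\quad M_2=\min\{d',\lfloor1/(\varepsilon M_1)\rfloor\},\quad\kappa=\Big(\frac{\varepsilon}{M_1M_2}\Big)^{1/2},\quad p=16\lceil\kappa^{-1/2}\rceil.$$

Let $\phi_1,\dots,\phi_p$ be copies of $\phi$ rescaled to $p$ equal cells. For sign vectors $\xi$ in a code of length $M_1p$, take

$$g_\xi=\kappa\Big(\sum_{k\le M_1}\sum_{i\le p}\xi_{ki}\phi_i(x^k)\Big)\Big(\sum_{M_1<l\le M_1+M_2}x^l\Big).$$

Since $\kappa p^2\le C$ and $\kappa M_1M_2\le1$, a constant multiple of $g_\xi$ lies in $\mathcal G$. Squared norms and distances have order $\varepsilon$. In the cases $1/\varepsilon\ge d'^2$, $d'\le1/\varepsilon<d'^2$ and $1/\varepsilon<d'$, the length $M_1p$ has order $d^{3/2}\varepsilon^{-1/4}$, $d\varepsilon^{-1/2}$ and $\varepsilon^{-3/2}$, respectively. Each of these is at least $n\varepsilon$.

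If $d\le(100n)^2$, then $(\log d/n)^{1/2}\le Cn^{-2/5}$ and the proof is complete. Otherwise let $\varepsilon=\min\{1,(\log d/n)^{1/2}\}$ and $M=16\lceil1/\varepsilon\rceil$. Form $M$ disjoint groups of $\lfloor d/M\rfloor\ge\sqrt d$ coordinates. Take the functions $M^{-1}\sum_{i\le M}x^{l_i}$, where $l_i$ belongs to group $i$ and $(l_i)$ ranges over a code. Squared norms and distances have order $\varepsilon$, and the log-cardinality is at least $cM\log d\ge cn\varepsilon$. The larger of the two lower bounds has the stated order. □

### Proof of Theorem 2

Three lemmas prepare the upper bounds.

Let $P(z)$ be either the constant $1$ or a sum $\sum_{l\ne j}p_l(x^l)$ with $p_l\in\mathcal H$. Put $\pi(P)=1$ in the first case and $\pi(P)=\sum_l\|p_l\|_\infty$ in the second. A sum of independent centered variables bounded by $c_l$ has fourth moment at most $3(\sum c_l^2)^2$, so

$$\|P\|^2\le\|P\|_{L^4}^2\le C\pi(P).\tag{8}$$

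Call $u(t)P(z)$ a **$(w,A)$-piece** if $u\in C^2(W_w)$ and, with $\alpha=\sup_{W_w}|u|$,

$$\sup_{W_w}|u''|\le A,\qquad\alpha\le Aw^2,\qquad\alpha\,\pi(P)\le A.$$

Every $C^2$ function on $W_w$ satisfies the interpolation inequality $\sup|u'|\le C\{\sup|u|/w+(\sup|u|\sup|u''|)^{1/2}\}$. For a piece this gives

$$\sup_{W_w}|u'|\le C\sqrt{A\alpha}.\tag{9}$$

Put $A_0=8L+320B$ and $A_*=9^5A_0$.

**Lemma 5.** *For $h\le w\le1$, the $(w,A_*)$-pieces have a $Ch$-net in $\|\cdot\|_w$ that consists of such pieces, contains zero, and has log-cardinality at most $Ch^{-2}\{w/h+\log(ed)\}$. For the pieces with $P=1$, the bound is $Cw/h$.*

**Proof:** Apply (6) to $u(x_0+\ell w\,\cdot)/w^2$ with precision $(h/w)^2$. This approximates $u$ within $\min\{h^2,\alpha\}$, at log-cardinality $Cw/h$. By (8), the resulting squared error in $uP$ is at most $Ch^2\alpha\pi(P)\le Ch^2$.

If $P\ne1$, delete every $p_l$ with $\alpha\|p_l\|_\infty\le h^2$. At most $A_*h^{-2}$ functions remain. Select their coordinates and approximate each to precision $(h/w)^2$, which gives the stated cardinality. The uniform error $e_l$ in each $p_l$, deleted or not, satisfies $\alpha e_l\le Ch^2$ and $e_l\le\|p_l\|_\infty$. By orthogonality, the additional squared error is at most $C\alpha^2\sum_le_l^2\le Ch^2\alpha\pi(P)\le Ch^2$. Finally, move the net points into the set of pieces. □

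Let $\Psi_w$ consist of all sums of five elements of this net, and let $\Psi=\mathcal N_{h^2}-\mathcal N_{h^2}$. All these functions are bounded by $C$. In the model without cross-terms, use only pieces with $P=1$ and require $\tilde g$ to be additive. Write $\delta=g-\tilde g$.

**Lemma 6.** *Assume (5), or its stated replacement in the model without cross-terms. For $C_0$ large enough, the following holds with probability at least $1-Ce^{-1/h^2}$. We have $\|\delta\|\le Ch$, and for $t\in W_{w_*}$,*

$$\delta(t,z)=\sum_{i\le6}v_i(t)D_i(z)+\sum_{r\le5}u_r(t)P_r(z),\tag{10}$$

*where $|v_i|\le2$, $|v_i''|\le8w_*^{-2}$, $\|D_i\|\le Ch$, and each $u_rP_r$ is a $(w_*,A_*)$-piece. In particular,*

$$\sup_{t\in W_{w_*}}\|\delta(t,\cdot)\|\le Cw_*.\tag{11}$$

**Proof:** Lemmas 4 and 5 give $\log|\Psi_w|\le Cnwh^2$ and $\log|\Psi|\le Cnh^2$. For $k\ge2$, the $k$th absolute moment of a summand in (3) is at most $C^kk!\,w^{1-k}\|\psi\|_w^2$. By Bernstein's inequality, the sample mean differs from $\langle\psi,F(g)\rangle_w$ by at most

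$$C\big\{\|\psi\|_w\sqrt{y/(nw)}+y/(nw)\big\}$$

with probability at least $1-2e^{-y}$. Take $y=\log|\Psi_w|+nwh^2$, and treat $\Psi$ in the same way. Since $nwh^2\ge(w/h)h^{-2}$, a union bound shows that, with the stated probability, $g$ satisfies all the constraints with $C_0/2$ in place of $C_0$.

On this event a qualifying $\tilde g$ exists, and $\Delta=F(g)-F(\tilde g)$ satisfies $|\langle\psi,\Delta\rangle_w|\le C(h\|\psi\|_w+h^2)$ for all $\psi\in\Psi_w$. Since $c\le F'\le C$,

$$c\|\delta\|_w^2\le\langle\delta,\Delta\rangle_w\le C(h\|\psi\|_w+h^2)+C\|\delta-\psi\|_w\|\delta\|_w.$$

Using $\|\psi\|_w\le\|\delta\|_w+\|\delta-\psi\|_w$, we obtain

$$\|\delta\|_w\le C\Big(h+\min_{\psi\in\Psi_w}\|\delta-\psi\|_w\Big).\tag{12}$$

The same argument with $\Psi$ gives $\|\delta\|\le Ch$.

I now descend through $\mathcal W$, maintaining a representation of the form (10) on the current window $W_w$, with $(w,A)$-pieces and $|v_i''|\le8w^{-2}$. Inequality (12) will be used at most five times, so constants do not accumulate over the scales.

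Start at the largest $w\in\mathcal W$, which exceeds $1/2$. Take $v_1=1$ and $D_1=\int\delta\,dt$, so that $\|D_1\|\le Ch$. The rest of $\delta$ consists of $m_j-\tilde m_j$, $a_j\sum_{l>j}b_l$, $b_j\sum_{k<j}a_k$, and the negatives of the last two terms for $\tilde g$. By Lemma 3, these five terms are $(w,A_0)$-pieces.

Suppose $w>w_*$. If all current pieces are also $(w/2,A)$-pieces, halve $w$ and change nothing else. Otherwise some $u_r$ has $\alpha=\sup_{W_w}|u_r|>Aw^2/4$. By (9), there is an interval $I\subset W_w$ of length at least $cw$ on which $|u_r|\ge\alpha/2$. Denote averages over $t\in I$ by bars, and put $v=u_r/\bar u_r$. Then $|v|\le2$ and $|v''|\le8w^{-2}$ on $W_w$.

Let $\Sigma$ be the sum of the current pieces. We have $\|\delta-\Sigma\|_w\le Ch$, and $\Sigma$ is within $Ch$ of $\Psi_w$. Hence (12) gives $\|\delta\|_w\le Ch$, and so $\|\Sigma\|_w\le Ch$. Jensen's inequality gives $\|\bar\Sigma\|\le Ch$. Now write

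$$\Sigma=v\,\bar\Sigma+\sum_{i\ne r}(u_i-\bar u_iv)P_i,$$

and move $v\bar\Sigma$ into the first sum of (10). On $W_w$ we have $|u_i-\bar u_iv|\le3\sup|u_i|$ and $|(u_i-\bar u_iv)''|\le9A$. The remaining terms are therefore $(w,9A)$-pieces, and there is one fewer of them.

This elimination can occur at most five times, so $A\le A_*$ throughout and the descent ends at $w_*$ with (10). Finally, (8) gives

$$\|u_r(t)P_r\|_{L^4}^2\le C\alpha^2\pi(P_r)\le Cw_*^2\qquad(t\in W_{w_*}),\tag{13}$$

which proves (11). □

From here on, condition on the first sample and put $\rho=\{F(g)-F(\tilde g)\}/F'(\tilde g)$. For every square-integrable $\psi$,

$$E[\psi(X)R]=\int\psi\rho,\qquad\operatorname{Var}(\psi(X)R)\le C\|\psi\|^2.\tag{14}$$

The integral $\int\omega g$ is the average over $W_h$ of the function whose value at $x_0$ is $\theta$. That function has a bounded second derivative and $W_h$ is symmetric about $x_0$, so $\int\omega g=\theta+O(h^2)$. Since $|\rho-\delta|\le C\delta^2$,

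$$E\hat\theta-\theta=\int K_h\varphi\,(\rho-\delta)+O(h^2+\|\delta\|^2),\qquad\operatorname{Var}\hat\theta\le\frac C{nh}\le Ch^4.\tag{15}$$

**Lemma 7.** *Under choice (B) there is a statistic $\hat Q$ with $\operatorname{Var}\hat Q\le C(h^4+dh^8)$ and $|E\hat Q|\le C(S+1)$. On the event of Lemma 6,*
$$\Big|E\hat Q-\int K_h\varphi\,(\rho-\delta)\Big|\le Ch^2.$$

**Proof:** *Construction.* Put $\gamma=F''/(2F')$ and $\chi(z)=\varphi(z)\gamma(\tilde g(x_0,z))$. I also write $\chi$ for multiplication by this bounded function.

For $s\ge0$, let $\Pi_s$ be the orthogonal projection of $L^2(dz)$ onto sums of univariate functions that are affine on each of $2^s$ equal cells. Put $\Pi_{-1}=0$ and $N_s=\mathrm{Id}-\Pi_s$. For $0\le s\le S$ define

$$w_s=2^{3s/4}h,\qquad T_s=N_{s-1}\chi N_{s-1}-N_s\chi N_s.$$

Let $\Lambda_s$ be the orthogonal projection, in the variable $t$, onto affine functions on $W_{w_s}$. It commutes with $T_s$. Thus $\Lambda_sT_s$ is self-adjoint for $\langle\cdot,\cdot\rangle_{w_s}$, with norm at most $C$ and rank at most $Cd2^s$. Let $\lambda_k$ be its nonzero eigenvalues and $e_k$ its orthonormal eigenfunctions.

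Let $L_1(\psi)$ and $L_2(\psi)$ be the means of $K_{w_s}(X^j)\psi(X)R$ in the second and third samples. Define

$$\hat Q_s=\sum_k\lambda_kL_1(e_k)L_2(e_k),\qquad\hat Q=\sum_{s=0}^S\hat Q_s.$$

By (14), $E\hat Q_s=\langle\rho,\Lambda_sT_s\rho\rangle_{w_s}$, which is bounded. The vectors $(L_1(e_k))_k$ and $(L_2(e_k))_k$ are independent. Their means have bounded length, and their covariance matrices have operator norm at most $C/(nw_s)$. Hence

$$\operatorname{Var}\hat Q_s\le C\Big\{\frac1{nw_s}+\frac{d2^s}{(nw_s)^2}\Big\}=C\{2^{-3s/4}h^4+2^{-s/2}dh^8\}.$$

Summing the standard deviations gives the variance bound. For the rest of the proof, assume the event of Lemma 6.

*Higher-order terms.* Fix $t\in W_{w_*}$ and write $\delta(t,\cdot)=\sum_{|J|\le2}\delta_J$, where $\delta_J$ depends on the coordinates in $J$ and is centered in each of them. Lemma 3 gives $\sum_J\|\delta_J\|_\infty\le C$. Each $\delta_J$ is a bounded $C$-Lipschitz function of at most two variables, so $\|\delta_J\|_\infty\le C\|\delta_J\|^{1/2}\le Cw_*^{1/2}$ by (11).

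Burkholder's and Minkowski's inequalities give $\|\sum\xi_i\|_{L^4}^2\le C\sum\|\xi_i\|_{L^4}^2$ for martingale differences. Apply this first to the largest coordinate in $J$ and then to the smaller one. With Cauchy–Schwarz,

$$\|\delta(t,\cdot)\|_{L^4}^2\le C\sum_J\|\delta_J\|_\infty\|\delta_J\|\le C\max_J\|\delta_J\|_\infty^{1/2}\,\|\delta(t,\cdot)\|\le Cw_*^{5/4}.$$

Consequently $\|\rho-\delta\|_{w_s}\le Cw_*^{5/4}$ and $\int K_h|\delta|^3\le Cw_*^{9/4}$. Since $(S+1)w_*^{9/4}\le Ch^2$,

$$E\hat Q=\sum_{s=0}^S\langle\delta,\Lambda_sT_s\delta\rangle_{w_s}+O(h^2).\tag{16}$$

Taylor's formula gives $\rho-\delta=\gamma(\tilde g)\delta^2+O(|\delta|^3)$. For $t\in W_h$ and $u\in\mathcal H$ we have $|u(t)-u(x_0)|^2\le Ch\|u\|_\infty$. So (8) and Lemma 3 give $\|\tilde g(t,\cdot)-\tilde g(x_0,\cdot)\|\le Ch^{1/2}$.

Now replace $\varphi\gamma(\tilde g)$ by $\chi$ in $\int K_h\varphi\gamma(\tilde g)\delta^2$, and bound $\delta^2$ by a constant times the sum of the squares of the terms in (10). The terms $v_iD_i$ contribute an error $O(h^2)$ because $\gamma$ is bounded. The pieces contribute $O(h^{1/2}w_*^2)=O(h^2)$ by Cauchy–Schwarz and (13), because $\gamma$ is Lipschitz. Therefore

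$$\int K_h\varphi\,(\rho-\delta)=\int K_h\chi\delta^2+O(h^2).\tag{17}$$

*Removing $\Lambda_s$.* Put $\epsilon_s=w_s2^{-s}=2^{-s/4}h$. If $P=\sum_lp_l$, then $N_sP=\sum_lp_{l,s}$, where $p_{l,s}$ is a centered function of $x^l$ and

$$\|p_{l,s}\|\le\min\{C4^{-s},\|p_l\|_\infty\}.$$

If $P=1$, then $N_sP=0$ for $s\ge0$. In both cases,

$$\|N_sP\|\le C2^{-s}\pi(P)^{1/2}\qquad(s\ge-1).\tag{18}$$

On $W_{w_s}$, the factor $u$ of a piece is within $C\min\{\alpha,w_s^2\}\le Cw_s\sqrt\alpha$ of an affine function. Each $v_i$ is within $Cw_s^2/w_*^2$ of an affine function, and $h/w_*\le2^{-s}$. By (10) and (18),

$$\|(\mathrm{Id}-\Lambda_s)N_{s-1}\delta\|_{w_s}\le C\epsilon_s.$$

The projections $\Pi_s$ are nested, so $T_s=N_{s-1}T_sN_{s-1}$. Deleting $\Lambda_s$ from (16) therefore changes the sum by at most $C\sum_s\epsilon_s^2\le Ch^2$.

*Telescoping.* Let $q_s(t)=\int\chi\,(N_s\delta(t,\cdot))^2dz$, and let $\operatorname{av}_s$ denote the average over $W_{w_s}$. Then $\langle\delta,T_s\delta\rangle_{w_s}=\operatorname{av}_s(q_{s-1}-q_s)$ and $\int K_h\chi\delta^2=\operatorname{av}_0q_{-1}$. Hence

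$$\int K_h\chi\delta^2-\sum_{s=0}^S\langle\delta,T_s\delta\rangle_{w_s}=\operatorname{av}_Sq_S+\sum_{s=0}^{S-1}(\operatorname{av}_s-\operatorname{av}_{s+1})q_s.\tag{19}$$

By (10) and (18), $|q_S|\le C(h^2+w_*^24^{-S})\le Ch^2$. Because the windows are symmetric about $x_0$, every $y\in C^2(W_{w_*})$ satisfies

$$|(\operatorname{av}_s-\operatorname{av}_{s+1})y|\le C\min\{\sup|y|,\ w_s^2\sup|y''|\}.$$

Expand $q_s$ using (10). There are boundedly many terms, of three kinds.

(i) *Two terms of the form $vD$.* The product of the functions of $t$ has second derivative $O(w_*^{-2})$, and the integral over $z$ is $O(h^2)$. The contribution is $O(\epsilon_s^2)$.

(ii) *A term $vD$ and a piece $uP$.* Here $|uv|\le2\alpha$, and $|(uv)''|\le C$ by (9) and the bound $|v'|\le C/w_*$. By (18), the contribution is at most $Cw_s\sqrt\alpha\cdot h2^{-s}\pi(P)^{1/2}\le Ch\epsilon_s$.

(iii) *Two pieces $uP$ and $u^*P^*$.* We may assume that neither $P$ nor $P^*$ equals $1$. Let $o_l$ be the largest change in $\chi$ caused by changing $x^l$. By (7), $\sum_lo_l\le C$. For $l\ne k$, subtracting from $\chi$ its average over $x^l$ shows that

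$$\Big|\int\chi\,p_{l,s}\,p^*_{k,s}\Big|\le o_l\|p_{l,s}\|\,\|p^*_{k,s}\|.$$

For $l=k$ the same bound holds with $\|\chi\|_\infty$ in place of $o_l$. Summing over $l$ and $k$, and using symmetry between the two pieces,

$$\Big|\int\chi\,(N_sP)(N_sP^*)\Big|\le C4^{-s}\min\{\pi(P),\pi(P^*)\}.$$

By (9), $|(uu^*)''|\le C\max\{\alpha,\alpha^*\}$. Since $\max\{\alpha,\alpha^*\}\min\{\pi(P),\pi(P^*)\}\le A_*$, the contribution is $O(\epsilon_s^2)$.

These bounds sum over $s$ to $O(h^2)$. Thus (19) is $O(h^2)$, and the lemma follows from (16) and (17). □

*Part (a).* Under choice (A), (11) and (15) bound the conditional mean squared error of $\hat\theta$ by $Ch^4$ on the event of Lemma 6. Off that event the conditional mean squared error is bounded, and the probability is at most $Ce^{-1/h^2}\le Ch^4$. Hence $r(n,d)\le C(\log d/n)^{2/5}$.

For $d\le n$, use choice (B) and the estimator $\hat\theta-\hat Q$. By (15) and Lemma 7, its mean squared error is at most

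$$C\{h^4+dh^8+(S+1)^2e^{-1/h^2}\}\le Cn^{-4/5}(1+\nu).$$

For $d>n$ we have $\nu\ge d^{1/5}$, so this bound follows from the first one.

*Part (c).* Without cross-terms, repeat the first argument with choice (C). If $F$ is affine, use (4) with $\tilde g=0$ and $h=n^{-1/5}$. Then $\rho=\delta$, so $E\hat\theta=\int\omega g=\theta+O(h^2)$, and the variance is $O(h^4)$.

*Part (b).* Take $f=1$ and $Y\in\{y_0,y_1\}$. The probability of $y_1$ is $p_g=(F(g)-y_0)/(y_1-y_0)\in[c,1-c]$. Put $\phi_h(t)=\phi((t-x_0)/(\ell h))$, and let $\epsilon>0$ be a small constant.

With $h=n^{-1/5}$, the indices $0$ and $\epsilon h^2\phi_h$ belong to $\mathcal G$, and the divergence between their samples is at most $C\epsilon^2$. Le Cam's bound gives $r(n,d)\ge cn^{-2/5}$. It therefore suffices to treat $\nu\ge\nu_0$ for a large constant $\nu_0\ge e$.

Choose $\mu\in(-B,B)$ with $F''(\mu)\ne0$. Take $\epsilon$ so small that $[\mu-2\epsilon,\mu+2\epsilon]\subset(-B,B)$ and $F''/F''(\mu)\in[1/2,2]$ on this interval. Let $h\le1$ be chosen below, and put $M=\lceil h^{-2}\rceil$.

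At least $(d-1)/2$ coordinates lie on one side of $j$. From these form $M$ disjoint groups of size $k=\lfloor(d-1)/(2M)\rfloor$. Draw one coordinate uniformly from each group, independently, and call the resulting set $J$. Put

$$\zeta_J=\epsilon h^2\sum_{l\in J}x^l,\qquad g_J=\mu+\phi_h(t)\,\zeta_J.$$

Since $|\zeta_J|\le2\epsilon$, the index $g_J$ lies in $\mathcal G$ for small $\epsilon$, with factors $\sqrt\epsilon\,h^2\phi_h$ and $\sqrt\epsilon\,x^l$. All its main effects vanish.

For $|v|\le1$ let $G(v)=\int F(\mu+v\zeta_J)\,dz$, which does not depend on $J$. We have $G(0)=F(\mu)$ and $G'(0)=0$. Moreover $G''(v)=\int\zeta_J^2F''(\mu+v\zeta_J)\,dz$ has constant sign and absolute value of order $\epsilon^2h^2$. Thus $\Gamma=F^{-1}\circ G$ satisfies, with constants independent of $\epsilon$ and $h$,

$$|\Gamma-\mu|+|\Gamma'|+|\Gamma''|\le C\epsilon^2h^2,\qquad|\Gamma(1)-\mu|\ge c\epsilon^2h^2.$$

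For small $\epsilon$, which is now fixed, $g_0=\Gamma(\phi_h(t))$ belongs to $\mathcal G$. It equals $\mu$ outside $W_h$, so $|\int g_0-\mu|\le Ch^3$. Its main effect therefore satisfies $|m_j(x_0)|\ge ch^2$ whenever $h\le h_0$, for a constant $h_0\in(0,1]$.

By construction, $p_{g_0}(t)=\int p_{g_J}(t,z)\,dz$ for every $J$. Let $\mathbb P_J$ and $\mathbb P_0$ be the laws of one observation under $g_J$ and $g_0$. Then

$$\int\frac{d\mathbb P_J\,d\mathbb P_{J'}}{d\mathbb P_0}=1+\int\frac{\operatorname{Cov}_z(p_{g_J},p_{g_{J'}})}{p_{g_0}(1-p_{g_0})}\,dt.$$

Fix $t$. Given the coordinates in $J\cap J'$, the two probabilities are independent. Their common conditional mean is a $Ch^2$-Lipschitz function of $\sum_{l\in J\cap J'}x^l$. The covariance is the variance of this conditional mean, so it is at most $Ch^4|J\cap J'|$. It vanishes for $t\notin W_h$. The last display is therefore at most $1+C_1h^5|J\cap J'|$.

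For independent $J$ and $J'$, the overlap $|J\cap J'|$ is binomial with parameters $M$ and $1/k$. It follows that

$$1+\chi^2\big(E_J\mathbb P_J^{\otimes n},\,\mathbb P_0^{\otimes n}\big)\le E\,e^{C_1nh^5|J\cap J'|}\le\exp\Big\{\frac Mk\big(e^{C_1nh^5}-1\big)\Big\}.$$

Choose $h=\min\{h_0,(\log\nu/(2C_1n))^{1/5}\}$. Then $e^{C_1nh^5}\le\sqrt\nu$. Also $h\ge cn^{-1/5}$, so $M\le Cn^{2/5}$. For large $\nu_0$ we thus have $k\ge d/(8M)\ge1$ and $M/k\le C/\nu$. Consequently $\chi^2\le e^{C/\sqrt\nu}-1\le1$, and the total variation distance is at most $1/2$.

The target is $0$ under every $g_J$ and has absolute value at least $ch^2$ under $g_0$. Le Cam's bound gives $r(n,d)\ge ch^2$, which is the stated inequality. The remaining claims in (b) follow from this inequality and part (a), using $\nu\ge d^{1/5}$ for $d\ge n$. □

## References

[1] Baraud, Y. (2002). "Non-asymptotic Minimax Rates of Testing in Signal Detection," *Bernoulli*, 8, 577-606.

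[2] Bebendorf, M. (2000). "Approximation of Boundary Element Matrices," *Numerische Mathematik*, 86, 565-589.

[3] Bhattacharya, S., J. Fan, and D. Mukherjee (2023). "Deep Neural Networks for Nonparametric Interaction Models with Diverging Dimension," arXiv:2302.05851.

[4] Collier, O., L. Comminges, and A.B. Tsybakov (2017). "Minimax Estimation of Linear and Quadratic Functionals on Sparsity Classes," *Annals of Statistics*, 45, 923-958.

[5] Eskenazis, A., and P. Ivanisvili (2022). "Learning Low-Degree Functions from a Logarithmic Number of Random Queries," *Proceedings of the 54th ACM Symposium on Theory of Computing*.

[6] Eskenazis, A., P. Ivanisvili, and L. Streck (2023). "Low-Degree Learning and the Metric Entropy of Polynomials," *Discrete Analysis*, 2023:17.

[7] Ferrere, B., F. Gamboa, and J.-M. Loubes (2026). "Minimax Additive Regression under Unknown Dependent Designs," arXiv:2609.39212.

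[8] Gregory, K., E. Mammen, and M. Wahl (2021). "Statistical Inference in Sparse High-Dimensional Additive Models," *Annals of Statistics*, 49, 1514-1536.

[9] Horowitz, J.L., and E. Mammen (2004). "Nonparametric Estimation of an Additive Model with a Link Function," *Annals of Statistics*, 32, 2412-2443.

[10] Kolmogorov, A.N., and V.M. Tikhomirov (1959). "ε-Entropy and ε-Capacity of Sets in Function Spaces," *Uspekhi Matematicheskikh Nauk*, 14(2), 3-86.

[11] Ponomareva, M. (2009). "Nonparametric Estimation of an Additive Model with Cross-Terms and a Known Link Function," manuscript, Northwestern University.

[12] Raskutti, G., M.J. Wainwright, and B. Yu (2012). "Minimax-Optimal Rates for Sparse Additive Models over Kernel Classes via Convex Programming," *Journal of Machine Learning Research*, 13, 389-427.

[13] Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335-421.

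[14] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer.

[15] Yatchew, A., and Z. Griliches (1985). "Specification Error in Probit Models," *Review of Economics and Statistics*, 67, 134-139.

[16] Yatracos, Y.G. (1985). "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *Annals of Statistics*, 13, 768-774.

[17] Yuan, M., and D.-X. Zhou (2016). "Minimax Optimal Rates of Estimation in High Dimensional Additive Models," *Annals of Statistics*, 44, 2564-2593.
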